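# What AICc-hdf Selects in Orthogonal Least Squares Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Tian, Hurvich and Simonoff (2019) choose the size of a best subset fit by AICc-hdf. This is the corrected AIC with a heuristic degrees of freedom (hdf), computed after replacing the unknown mean by the full least squares fit. We determine what this feasible rule selects when the design is orthonormal, the errors are Gaussian, $p/n$ is bounded away from one, and at most $s=o(p)$ coefficients are nonzero. All results are asymptotic and hold in probability. The worst-case squared error of the rule is $4\sigma^2s\log(p/s)$, exactly twice the minimax value. For $s=p^{1-\beta}$ coefficients of equal magnitude, we find the exponent of the number of selection errors, apart from boundary cases. It is not monotone in the signal strength: for every $\beta<3/4$ there is a range in which stronger signals cause polynomially more errors. For $4\sqrt2-5<\beta<3/4$, exact recovery holds, then fails, then holds again as the signal grows. Multiplying the noise level passed to hdf by $(\log p)^{-1/4}$ removes both defects. Under polynomial sparsity, the modified rule attains the minimax constant for squared error, the optimal exponent of selection errors and the optimal boundary for exact recovery, without knowledge of $s$ or $\sigma$. No deterministic penalty on the subset size achieves all three.

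## 1 Introduction

Consider observations

$$y=X\theta+\epsilon,\qquad \epsilon\sim\mathcal N(0,\sigma^2I_n),\qquad X^TX=I_p,$$

where $\theta$ and $\sigma$ are unknown. Put $z=X^Ty$ and let $S$ be the support of $\theta$. We call the indices in $S$ *signals* and the others *nulls*.

### 1.1 Best subset selection and hdf

In this model, best subset selection (BS) of size $k$ keeps the set $S_k$ of the $k$ largest $|z_i|$. The best orthogonalized subset selection (BOSS) method of Tian et al. (2019) gives the same fits. Write $\mathrm{RSS}(k)$ for the residual sum of squares, and $\hat\sigma^2=\mathrm{RSS}(p)/(n-p)$.

Tian et al. approximate the degrees of freedom of BS by those of hard thresholding (Tibshirani, 2015), at the threshold whose expected model size is $k$. Their algorithm takes a mean and a noise level as inputs, for which they use $Xz$ and $\hat\sigma$. We allow the second input to be $b=h\hat\sigma$. With $\bar\Phi=1-\Phi$, define

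$$q_i(t)=\bar\Phi\Big(\frac{t-z_i}{b}\Big)+\bar\Phi\Big(\frac{t+z_i}{b}\Big),\qquad K=\sum_{i=1}^pq_i,\qquad f=-K'.$$

For $0<k\le p$, let $t_k\ge0$ solve $K(t_k)=k$. The hdf is

$$H(k)=k+t_kf(t_k),\qquad H(0)=0.$$

The selected size $\hat k$ minimizes

$$\mathrm{AICc}(k)=n\log\frac{\mathrm{RSS}(k)}n+n\,\frac{n+H(k)}{n-H(k)-2}$$

over $k=0,\dots,p$, with the value $+\infty$ if $H(k)\ge n-2$. The published rule is the case $h=1$.

Let $\hat\theta$ be the resulting estimate. We study its loss $\|\hat\theta-\theta\|^2=\|X\hat\theta-X\theta\|^2$ and its number of selection errors, $d=|S_{\hat k}\triangle S|$.

### 1.2 Earlier work

The theorem of Tian et al. on hdf concerns a zero mean that is known to the algorithm. Their evidence on the feasible rule is numerical. In their simulations with strong sparse signals it includes almost no nulls, which is unusual for a criterion of AIC type. This raises our question: when is the feasible rule consistent, and what does plugging in the data cost?

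Estimating a covariance penalty by perturbing the data goes back to Breiman (1992) and Ye (1998), and Shen and Ye (2002) use it for model selection. The idea of making the perturbation small belongs to that literature; see also Oliveira et al. (2021). The closest work is that of Deledalle et al. (2013), who estimate the degrees of freedom of hard thresholding with a vanishing bandwidth. Their result gives an error $o(p)$ at a fixed threshold, which does not resolve sparse problems. Tibshirani and Knight (1999) use a covariance penalty computed with the signal removed.

Our benchmarks are known.

- The minimax squared error over $s$-sparse vectors is $(2+o(1))\sigma^2s\log(p/s)$ (Donoho et al., 1992). It is attained adaptively by Abramovich et al. (2006), Wu and Zhou (2013), and Su and Candès (2016), who also give the lower bound in probability.
- The optimal number of selection errors and the boundary for exact recovery are due to Genovese et al. (2012), Ji and Jin (2012) and Butucea et al. (2018). Abraham et al. (2024) study adaptation to these rates.
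- Ndaoud (2019) shows that the optimal loss falls to $\sigma^2s$ once the signals exceed $\sigma\sqrt{2\log(p/s)}$ by a fixed factor.

For general designs, Zhang et al. (2025) combine the minimax rate with support recovery, up to constants. We know of no earlier single rule, with $s$ and $\sigma$ unknown, that has been shown to attain all of these benchmarks sharply.

### 1.3 Structure and contributions

Section 2 gives the worst-case loss and Section 3 the number of selection errors. Section 4 treats small $h$, and Section 5 concludes. The proofs are in the Supplementary Materials. For orthonormal designs and large $p$, the findings can be summarized as follows.

- The published rule has twice the minimax loss. It discards almost all of a set of equal signals that are up to $\sqrt2$ times the size at which they become separable from the noise.
- Under polynomial sparsity it is consistent for strong signals. Consistency at one signal strength, however, does not imply consistency at a larger one.
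- Under polynomial sparsity, taking $h=(\log p)^{-1/4}$ removes both problems. It changes only one input of the algorithm.

## 2 The loss of AICc-hdf

Put $L=\log(p/s)$. Throughout, $p\to\infty$ and we assume the following.

**Assumption A.** We have $\limsup p/n<1$ and $1\le s=o(p)$. The factor $h>0$ is deterministic and satisfies

$$h\to h_0\in[0,1],\qquad h^2L\to\infty,\qquad \frac{h^2\log p}{\log\log p}\to\infty .$$

The conditions on $h$ hold for every fixed $h\in(0,1]$. We write

$$v=1+h_0^2,$$

so the published rule has $v=2$. All results also hold for $C_p$-hdf, which minimizes $\mathrm{RSS}(k)+2\hat\sigma^2H(k)$.

**Theorem 1.** *Suppose Assumption A holds.*

*(i) For every $\delta>0$,*

$$\sup_{\|\theta\|_0\le s}P\big(\|\hat\theta-\theta\|^2>(v+\delta)\,2\sigma^2sL\big)\to0 .$$

*(ii) Suppose that $\theta$ has $s$ nonzero entries, each of magnitude $\sigma\sqrt{2\rho L}$, for a fixed $\rho\in(0,v)$. Then $\hat k=o_P(s)$. Hence $d=(1+o_P(1))s$ and $\|\hat\theta-\theta\|^2\ge(\rho-o_P(1))\,2\sigma^2sL$.*

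The worst-case loss is thus exactly $v$ times the minimax value.

The reason is that hdf adds noise to data that are already noisy, so on average it describes a problem with variance $v\sigma^2$. This has no effect on pure noise, because $t_kf(t_k)$ is invariant to scale. It does affect signals, which appear weaker by the factor $\sqrt v$.

## 3 Support recovery

We now take $s=p^{1-\beta+o(1)}$ for a fixed $\beta\in(0,1)$. Let

$$\Theta(s,\rho)=\big\{\theta:\ \|\theta\|_0\le s,\ |\theta_i|\ge\sigma\sqrt{2\rho L}\text{ for all }i\in S\big\},\qquad m=\frac{(\rho+v)^2}{4\rho v}.$$

### 3.1 A uniform bound

**Theorem 2.** *Suppose Assumption A holds and $s=p^{1-\beta+o(1)}$. Fix $\rho>v$ and $\delta>0$. With probability tending to one, uniformly over $\Theta(s,\rho)$,*

$$d\le p^{1-\beta m+\delta}\qquad\text{and}\qquad\|\hat\theta-\theta\|^2\le(1+\delta)\sigma^2s .$$

*In particular, $P(S_{\hat k}=S)\to1$ uniformly if $\beta m>1$.*

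### 3.2 The exact number of errors

Suppose all $s$ signals have magnitude $\sigma\sqrt{2\rho L}$. Hard thresholding at $x\sigma\sqrt{2L}$ then makes $p^{1-\beta g(x)+o(1)}$ errors on average, where

$$g(x)=\min\{x^2,\ 1+(\sqrt\rho-x)_+^2\}.$$

For $\rho>1$, the largest value of $g$ is $\mathcal E^*=(\rho+1)^2/(4\rho)$. Define

$$\lambda=\sqrt{1+v/\rho},\qquad\mathcal E=\max\{m,\ g(\lambda)\}.$$

**Theorem 3.** *Suppose Assumption A holds and $s=p^{1-\beta+o(1)}$. Let $\theta$ have $s$ nonzero entries, each of magnitude $\sigma\sqrt{2\rho L}$, where $\rho>v$ is fixed and $\beta m\ne1$.*

*(i) If $\beta\mathcal E>1$, then $P(S_{\hat k}=S)\to1$.*

*(ii) If $\beta\mathcal E<1$, then $d=p^{1-\beta\mathcal E+o_P(1)}$.*

The quantity $\lambda$ comes from the identity

$$H'(k)=-t_kf'(t_k)/f(t_k).\tag{1}$$

When $\beta m<1$, the marginal penalty $2H'(k)$ is approximately $2L\lambda^2$ near $k=s$. The rule therefore tries to threshold at $\lambda\sigma\sqrt{2L}$. This threshold *decreases* as the signals grow, whereas the best threshold increases.

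**Corollary 3.1.** *For the published rule ($h=1$), put $\rho_1=1+2\sqrt2$. In the setting of Theorem 3,*

$$\mathcal E=\begin{cases}1+\big(\sqrt\rho-\sqrt{1+2/\rho}\,\big)^2,&2<\rho\le\rho_1,\\[2pt] 1+2/\rho,&\rho_1\le\rho\le6,\\[2pt] (\rho+2)^2/(8\rho),&\rho\ge6 .\end{cases}$$

*Thus $\mathcal E$ rises from $1$ to $(5+4\sqrt2)/7\approx1.52$, falls to $4/3$, and then rises without bound. It equals $\mathcal E^*$ only at $\rho=\rho_1$. Moreover:*

*(a) For every $\beta<3/4$, the exponent $(1-\beta\mathcal E)_+$ is strictly increasing in $\rho$ on an interval ending at $\rho=6$.*

*(b) For $4\sqrt2-5<\beta<3/4$, the probability of exact recovery tends to one on an open interval that contains $\rho_1$ and ends at $2\beta/(1-\beta)$. It tends to zero for*

$$\frac{2\beta}{1-\beta}<\rho<\frac{2(1+\sqrt{1-\beta})^2}{\beta},$$

*and it tends to one again above this range.*

For example, when $\beta=0.7$ the rule is consistent for $3.62<\rho<4.66$, inconsistent for $4.67<\rho<6.84$, and consistent for $\rho>6.85$. When $\beta=1/2$, raising $\rho$ from $\rho_1\approx3.83$ to $6$ raises the number of errors from about $p^{0.24}$ to $p^{1/3}$.

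## 4 A smaller noise level in hdf

Setting $v=1$ in Theorems 1 and 2 gives the following.

**Theorem 4.** *Let $h=(\log p)^{-1/4}$, $\limsup p/n<1$ and $s=p^{1-\beta+o(1)}$ with $\beta\in(0,1)$. For every $\delta>0$, each statement below holds with probability tending to one, uniformly over its class.*

*(i) If $\|\theta\|_0\le s$, then $\|\hat\theta-\theta\|^2\le(1+\delta)\,2\sigma^2s\log(p/s)$.*

*(ii) On $\Theta(s,\rho)$ with $\rho>1$, we have $d\le p^{1-\beta\mathcal E^*+\delta}$ and $\|\hat\theta-\theta\|^2\le(1+\delta)\sigma^2s$.*

*(iii) On $\Theta(s,\rho)$ with $\beta\rho>(1+\sqrt{1-\beta})^2$, we have $S_{\hat k}=S$.*

These match the benchmarks of Section 1.2. Section A.6 records the standard argument that the exponent in (ii) and the boundary in (iii) cannot be improved.

Theorems 1(ii) and 4(ii) also show that the published rule is not asymptotically efficient. For $s=p^{1-\beta+o(1)}$ equal signals with $1<\rho<2$, its loss exceeds that of the best fit on the BS path by a factor of order at least $\log p$.

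The dependence of $H$ on the data is essential for Theorem 4. The next result is in the spirit of the conflict between consistency and minimaxity found by Yang (2005).

**Proposition 1.** *Let $s=p^{1-\beta+o(1)}$, and choose $k$ to minimize $\mathrm{RSS}(k)+\sigma^2\mathrm{pen}_p(k)$ for a deterministic penalty. Suppose that, for some sequence $A_p$, this rule recovers $S$ with probability tending to one, uniformly over all $\theta$ with at most $s$ nonzero entries, each of magnitude at least $A_p$. Then for every $\delta>0$ there are $s$-sparse vectors at which its loss exceeds $(1/\beta-\delta)\,2\sigma^2sL$ with probability tending to one.*

## 5 Conclusion and future work

For sparse means and orthonormal designs, the plug-in step in AICc-hdf doubles the worst-case loss and can make selection deteriorate as the signals grow. A slowly vanishing noise level in hdf removes both effects under polynomial sparsity.

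Our statements are first-order and hold in probability. We have not proved them for the expected loss. Some of the exponents are small, so the non-monotonicity may be mild at moderate $p$, and we have not studied the best finite-sample choice of $h$. For a general design, BOSS uses a basis that depends on $y$, and that case remains open.

# Supplementary Materials

## A Technical details

By scaling, take $\sigma=1$. We fix an arbitrary sequence of vectors $\theta$ in the class under discussion, which yields the uniform statements.

The estimate $\hat\sigma$ is independent of $z$ and tends to one in probability. We condition on it, and so treat $b$ as deterministic with $b/h\to1$. We write "whp" for "with probability tending to one", and $C$ for constants that may change.

Put $V=1+b^2\to v$, $\ell=\sqrt{2L}$ and $s_0=|S|$. Let $a_i=|z_i|$, with order statistics $a_{(1)}\ge\dots\ge a_{(p)}$. Whp every null has $a_i\le2\sqrt{\log p}$.

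Let $f_i=-q_i'$, and let $K_0$ and $f_0$ be the sums of $q_i$ and $f_i$ over the nulls. Put $D(k)=H(k)-k\ge0$. For $k\ge1$,

$$k-s_0\le K_0(t_k)\le k,\qquad H(k)\ge K_0(t_k)+t_kf_0(t_k).\tag{2}$$

Let $R_0$ be the residual sum of squares of the true model, so that $R_0/n\to1$ in probability. Define

$$W(k)=\sum_{i\in S_k\setminus S}z_i^2,\qquad B(k)=\sum_{i\in S\setminus S_k}z_i^2,\qquad\Xi=\sum_{i\in S}(z_i-\theta_i)^2 .$$

Then $\Xi=O_P(s)$, and the triangle inequality gives the second of the relations

$$\mathrm{RSS}(k)=R_0+B(k)-W(k),\qquad\|\hat\theta-\theta\|^2\le W(\hat k)+\Big(\sqrt{B(\hat k)}+\sqrt\Xi\Big)^2.\tag{3}$$

Let $G_0(j)$ be the sum of the $j$ largest null values of $z_i^2$. Since $a_{(s_0+i)}$ is at most the $i$th largest null,

$$\mathrm{RSS}(s_0)-\mathrm{RSS}(s_0+j)\le G_0(j).\tag{4}$$

Finally, put

$$Q(x)=\bar\Phi^{-1}(x/2),\qquad\Gamma(x)=\int_0^xQ(u/p)^2\,du,\qquad\nu(t)=2p\,\bar\Phi(t/\sqrt V).$$

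The function $\Gamma$ is increasing and concave on $[0,p]$, with $\Gamma(0)=0$ and $\Gamma(p)=p$. We use $x\le\Gamma(x)\le2x\log(ep/x)$. We also use that $\Gamma(x)\ge xL$ for $x\le s$ and large $p$, and that $\Gamma(x)=2xL+o(sL)$ uniformly for $x\le Cs$. Integration by parts gives

$$\nu(t)-t\nu'(t)=\Gamma(\nu(t)).\tag{5}$$

### A.1 Lemmas on hdf

**Lemma 1.** *Put $\Lambda(M)=\log(ep/M)$ and let $t\ge b$. Suppose $a_i\le u$ for all $i$ in a nonempty set $I$, and let $M=\sum_{i\in I}q_i(t)$. Then*

$$t\sum_{i\in I}f_i(t)\le C\Big(\frac ub+\sqrt{\Lambda(M)}\Big)M\sqrt{\Lambda(M)}.\tag{6}$$

*If $t=t_k$ and $|I|=p-k$, the same bound holds for $D(k)$. The bound is increasing in $M$.*

*Proof.* Let $x=(t-a_i)/b$. Then $f_i(t)\le2\phi(x)/b$ and $q_i(t)\ge\bar\Phi(|x|)$. Also

$$1-q_i(t)=\Phi(x)-\Phi(x-2t/b)\ge\bar\Phi(|x|)/3 .$$

For $x\le0$ this follows from $\Phi(x-2)/\Phi(x)\le\Phi(-2)/\Phi(0)$. For $x>0$ the difference is at least $1/2-\Phi(-1)$.

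The function $\chi(r)=r\sqrt{\log(e/r)}$ is increasing and concave on $[0,1]$, and

$$\phi(x)\le(1+|x|)\bar\Phi(|x|)\le\sqrt3\,\chi(\bar\Phi(|x|)).$$

Hence $f_i(t)\le(C/b)\chi(r_i)$, where $r_i$ may be either $q_i(t)$ or $1-q_i(t)$. Jensen's inequality gives $\sum_If_i(t)\le(C/b)M\sqrt{\Lambda(M)}$.

If $t\ge u$, then $M\le p\exp\{-(t-u)^2/(2b^2)\}$. So in all cases $t\le u+b\sqrt{2\Lambda(M)}$, which proves (6).

If $t=t_k$ and $|I|=p-k$, then $\sum_{i\notin I}(1-q_i(t))=M$. Apply the same argument outside $I$ with $r_i=1-q_i(t)$. ∎

**Lemma 2.** *Let $F=\sum_{i\in I}f_i$, where $|\theta_i|\le C\sqrt{\log p}$ on $I$. Let $J\subset[0,C\sqrt{\log p}]$ be an interval of length at least $1/\log p$. Suppose that $\sup_J\mathrm{Var}(F)/(EF)^2=o((\log p)^{-c})$ for every $c$. Then $\Delta=\log(F/EF)$ satisfies $\sup_J(|\Delta|+|\Delta'|)=o_P(1)$.*

*Proof.* Both $F$ and $EF$ are sums of Gaussian densities of a common variance, which is at least $1/\log p$. Whp all their centers are $O(\sqrt{\log p})$. Therefore $|\Delta'|+|\Delta''|\le(\log p)^{c_0}$ on $J$, for some fixed $c_0\ge1$.

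Apply Chebyshev's inequality on a grid whose mesh is a large negative power of $\log p$. With the bound on $\Delta'$, this gives $\sup_J|\Delta|=o_P((\log p)^{-c})$ for every $c$. Now use $|\Delta'|\le2\sup|\Delta|/\eta+\eta\sup|\Delta''|$ with $\eta=(\log p)^{-c_0-1}$. ∎

**Lemma 3.** *Uniformly in $t\ge0$ and in $1\le j\le p-s_0$:*

*(a) $K_0(t)=(1+o_P(1))\nu(t)+o_P(1)$;*

*(b) $K_0(t)+tf_0(t)=(1+o_P(1))\Gamma(K_0(t))+o_P(1)$;*

*(c) $G_0(j)\le(1+o_P(1))\Gamma(j)$.*

*Proof.* Let $\phi_b$ be the $\mathcal N(0,b^2)$ density and let $\xi$ be standard normal. Then $E\phi_b(t-\xi)=\phi_{\sqrt V}(t)$, and

$$\frac{E\phi_b(t-\xi)^2}{\phi_{\sqrt V}(t)^2}=\frac V{b\sqrt{2+b^2}}\exp\Big\{\frac{t^2}{V(2+b^2)}\Big\}.$$

Put $\bar t^{\,2}=2V(1+b^2/4)\log p$. On $[0,\bar t]$, the relative variance of $f_0$ is at most $Cb^{-1}p^{-b^2/7}$. By Assumption A this is smaller than every power of $1/\log p$. Lemma 2 gives $f_0=-(1+o_P(1))\nu'$ uniformly on $[0,\bar t]$.

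We have $\nu(\bar t)\le p^{-b^2/4}$, so Markov's inequality gives $K_0(\bar t)\le p^{-b^2/5}$ whp. Integrating $f_0$ proves (a), with an additive error $O(p^{-b^2/5})$.

For $t\le\bar t$, part (b) follows from (5), the concavity of $\Gamma$, and $\Gamma(Cp^{-b^2/5})=o(1)$. For $t>\bar t$, both sides of (b) are $o_P(1)$, by (6) with $u=2\sqrt{\log p}$.

For (c), put $Q=Q(j/p)$. Then

$$EG_0(j)\le jQ^2+pE(\xi^2-Q^2)_+=\Gamma(j).$$

The function $\sqrt{G_0(j)}$ is 1-Lipschitz in $z$. Gaussian concentration gives

$$P\big(G_0(j)>(1+\eta)^2\Gamma(j)\big)\le e^{-\eta^2\Gamma(j)/2}.$$

The sum over $j$ tends to zero, because $\Gamma(j)\ge\max\{j,\Gamma(1)\}$ and $\Gamma(1)\to\infty$. ∎

The next lemma shows that hdf pays for the nulls in $S_k$, whatever the signals are.

**Lemma 4.** *For every $\delta>0$, whp $W(k)\le(1+\delta)H(k)+\delta sL$ for all $k$.*

*Proof.* Fix a small $\eta>0$, and let $j=|S_k\setminus S|$. By Lemma 3(c), $W(k)\le(1+\eta)\Gamma(j)$. If $j\le\eta s$, this is at most $5\eta sL$.

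For $j>\eta s$, it suffices to prove

$$K_0(t_k)\ge(1-\eta)j,\tag{7}$$

since (2) and Lemma 3(b) then give $H(k)\ge(1-2\eta)\Gamma(j)$. If $j\ge s/\eta$, then (7) follows from (2).

Suppose that $\eta s<j<s/\eta$ and that (7) fails. Put $Q=Q(j/p)\sim\ell$. Lemma 3(a) gives $\nu(t_k)\le j$, that is, $t_k\ge\sqrt V\,Q$.

The empirical distribution function $F_N$ of a uniform sample satisfies $P(\sup_xF_N(x)/x\ge c)=1/c$ for $c>1$ (Daniels, 1945). Hence, outside an event of probability $1/c$, simultaneously for these $j$, the $j$th largest null is at most

$$Q(j/(cp))\le Q+(\log c)/Q .$$

This also bounds $a_{(k)}$, because $S_k$ contains $j$ nulls. Therefore

$$\frac{t_k-a_{(k)}}b\ge\frac{bQ}3-\frac{\log c}{bQ}\to\infty .$$

So every signal outside $S_k$ has $q_i(t_k)=o(1)$, and

$$k=K(t_k)\le K_0(t_k)+(k-j)+o(s).$$

This contradicts the failure of (7). Finally let $c\to\infty$. ∎

**Lemma 5.** *Fix $\delta>0$. Put $t^*=(1+\delta)\sqrt V\ell$ and $k^*=\#\{i:a_i>t^*\}$. Then $B(k^*)\le st^{*2}$ and $H(k^*)=o_P(sL)$.*

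*Proof.* The bound on $B$ is immediate. The set $T=S_{k^*}$ contains $o_P(s)$ nulls, by Markov's inequality, so $k^*=O_P(s)$. We may assume $k^*\ge1$. Write $t=t_{k^*}$ and $t'=(1+\delta/2)\sqrt V\ell$.

If $t\ge t'$, then $K_0(t)\le K_0(t')=o_P(s)$. If $t<t'$, then

$$\sum_{i\notin T}q_i(t)=\sum_{i\in T}(1-q_i(t))\le k^*\,\bar\Phi\big((t^*-t')/b\big)=o_P(s),$$

so again $K_0(t)=o_P(s)$. Lemma 3(b) gives $tf_0(t)=o_P(sL)$.

If $t\le3t^*$, the signals contribute at most $Cs\ell/b=o(sL)$ to $D(k^*)$.

If $t>3t^*$, apply Lemma 1 with $I=T^c$ and $u=t^*$. Here $M\le p\exp(-2t^{*2}/b^2)\le se^{-3L}$, so $D(k^*)=o(s)$. ∎

### A.2 Reduction from AICc to $C_p$

Call a random size $k$ *regular* if $\mathrm{RSS}(k)/n\to1$ and $H(k)/n\to0$ in probability. Since $sL=o(n)$, equation (3) and Lemma 4 show that $k$ is regular whenever $B(k)+H(k)=o_P(n)$. In particular, $k^*$ is regular.

**Lemma 6.** *For every regular $k$ there is $\kappa=1+o_P(1)$ such that*

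$$\mathrm{RSS}(\hat k)-\mathrm{RSS}(k)\le2\kappa\{H(k)-H(\hat k)\}.\tag{8}$$

*Proof.* Put $R=\mathrm{RSS}(\hat k)/n$ and $w=H(\hat k)/n$. Comparing $\hat k$ with $k^*$ gives $w<1$ whp, and

$$\log R+\frac{2w}{1-w}\le o_P(1).$$

Now $R\ge\mathrm{RSS}(p)/n$ is bounded away from zero, so $w$ is bounded away from one.

By (3) and Lemma 4, $R\ge1-w-o_P(1)$. Since $\log(1-w)+2w/(1-w)\ge w$, we obtain $w=o_P(1)$, and then $R=1+o_P(1)$. Thus $\hat k$ is regular.

By the mean value theorem, $\mathrm{AICc}(\hat k)\le\mathrm{AICc}(k)$ can be written as

$$\frac n{\tilde R}\{\mathrm{RSS}(\hat k)-\mathrm{RSS}(k)\}\le\frac{2n(n-1)\{H(k)-H(\hat k)\}}{(n-H(k)-2)(n-H(\hat k)-2)},$$

with $\tilde R$ between the two sums of squares. This is (8). ∎

For $C_p$-hdf, (8) holds for every $k$ with $\kappa=\hat\sigma^2$. The proofs below use no other property of $\hat k$.

### A.3 Proof of Theorem 1

(i) Apply (8) with $k=k^*$. By (3) and Lemma 5,

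$$B(\hat k)-W(\hat k)+2\kappa H(\hat k)\le st^{*2}+o_P(sL).$$

For small $\delta$, Lemma 4 then gives, whp,

$$B(\hat k)+(1-2\delta)H(\hat k)\le(2v+C\delta)sL.\tag{9}$$

A second use of Lemma 4 gives $B(\hat k)+W(\hat k)\le(2v+C\delta)sL$. The claim follows from (3), because $\Xi=o_P(sL)$ and $\delta$ is arbitrary.

(ii) We may assume $\hat k\ge1$. By (9), (2) and Lemma 3(b), both $K_0(t_{\hat k})$ and $\hat k$ are $O_P(s)$. Lemma 3(a) gives $t_{\hat k}\ge(\sqrt v-o_P(1))\ell$.

For fixed $x\in(\sqrt\rho,\sqrt v)$, the sum $\sum_Sq_i(x\ell)$ has mean $o(s)$. Hence $K_0(t_{\hat k})=\hat k-o_P(s)$, and Lemma 3(b) gives

$$H(\hat k)\ge2L\hat k-o_P(sL).$$

On the other hand, $\Xi=O_P(s)$ and Lemma 3(c) give

$$\mathrm{RSS}(0)-\mathrm{RSS}(\hat k)\le2L\max(\rho,1)\,\hat k+o_P(sL).$$

The size $0$ is regular, since $B(0)=O_P(sL)$. So (8) yields $4L\hat k\le2L\max(\rho,1)\hat k+o_P(sL)$. As $\rho<v\le2$, this forces $\hat k=o_P(s)$. At least $s-\hat k$ signals are missed, and the remaining claims follow. ∎

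### A.4 Proof of Theorem 2

Put $\tau=(\rho+v)/(2\sqrt\rho)$, which is less than $\sqrt\rho$. Then

$$\tau^2/v=m=1+(\sqrt\rho-\tau)^2/v,\qquad m>1 .$$

*Step 1: hdf at the true size.* Write $D=D(s_0)$, which is zero if $s_0=0$. Otherwise, the two functions $K_0(t)$ and $\sum_S(1-q_i(t))$ have a common value $M_0$ at $t_{s_0}$.

The first function decreases and the second increases. So $M_0$ is at most the larger of their values at $\tau\ell$. Both of these have mean at most $p^{1-\beta m+o(1)}$.

Since $M_0\le s$, Lemma 3(a) shows that $t_{s_0}\to\infty$. Lemma 1 with $I=S^c$ now gives

$$D\le p^{1-\beta m+o_P(1)}=o_P(s).\tag{10}$$

Also $B(s_0)\le W(s_0)\le G_0(s)=O_P(sL)$, so $s_0$ is regular.

*Step 2: the selected size.* We show that whp

$$|\hat k-s_0|\le3D/L.\tag{11}$$

Suppose $\hat k=s_0+j$ with $j\ge1$. Put $x=K_0(t_{\hat k})$, which lies in $[j,j+s]$. By Lemma 3(b),

$$H(\hat k)-s_0\ge j+t_{\hat k}f_0(t_{\hat k})\ge j-x+(1-o_P(1))\Gamma(x).$$

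The right side is at least $0.9\,\Gamma(j)$. For $x\le p/4$, this holds because $0.9\,\Gamma(x)-x$ is increasing there. For $x>p/4$, it holds because $x-j\le s=o(\Gamma(x))$.

Combining (4), Lemma 3(c) and (8), we get

$$2\kappa\{0.9\,\Gamma(j)-D\}\le1.1\,\Gamma(j).$$

Hence $\Gamma(j)\le3D$. By (10), $j\le s$, and so $jL\le3D$.

Suppose instead that $\hat k=s_0-j$ with $j\ge1$. The value $a_{(s_0)}$ is at least the $s$th largest null, so $a_{(s_0)}^2\ge L$ whp. Since $H(\hat k)\ge\hat k$, inequality (8) gives $jL\le2\kappa(j+D)$. This proves (11).

*Step 3: errors and loss.* Let $N_0(x)$ count the nulls with $a_i>x\ell$, and let $N_1(x)$ count the signals with $a_i\le x\ell$. The set $S_{s_0}$ contains as many nulls as it omits signals. So for every $x$,

$$|S_{s_0}\triangle S|\le2\max\{N_0(x),N_1(x)\}.$$

Take $x=\sqrt m$. Since $\sqrt\rho-\sqrt m\ge(\sqrt\rho-\tau)/\sqrt v=\sqrt{m-1}$, both counts have mean at most $p^{1-\beta m+o(1)}$. With (10) and (11), this proves the bound on $d$.

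It follows that $W(\hat k)\le4d\log p=o_P(s)$. By (8), (3) and $B(s_0)\le W(s_0)$,

$$B(\hat k)\le W(\hat k)+2\kappa(|\hat k-s_0|+D)=o_P(s).$$

Since $\Xi\le(1+o_P(1))s$, the loss bound follows from (3). ∎

### A.5 Proof of Theorem 3 and its corollary

If $\beta m>1$, Theorem 2 applies. Assume therefore that $\beta m<1$.

*Step 1: the shape of $H$ near $s$.* Let $n_0(t)=EK_0(t)$ and $n_1(t)=E\sum_S(1-q_i(t))$. With $A=\sqrt\rho\,\ell$,

$$n_0(t)=2(p-s)\bar\Phi\Big(\frac t{\sqrt V}\Big),\qquad n_1(t)=s\bar\Phi\Big(\frac{A-t}{\sqrt V}\Big)-s\bar\Phi\Big(\frac{A+t}{\sqrt V}\Big).$$

These functions cross at a unique point $t^\circ$, with common value $M$. Comparing exponents gives $t^\circ/\ell\to\tau$ and $M=p^{1-\beta m+o(1)}\to\infty$.

Put $\alpha=\tau/v$ and $\gamma=(\sqrt\rho-\tau)/v$, both positive. Let $t=t^\circ+u/\ell$. Mills' ratio gives, uniformly for bounded $u$,

$$Ef(t)=M\ell\{\alpha e^{-\alpha u}+\gamma e^{\gamma u}+o(1)\},$$

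$$-(Ef)'(t)=M\ell^2\{\alpha^2e^{-\alpha u}-\gamma^2e^{\gamma u}+o(1)\}.$$

Since $f_i\le1/b$, we have $\mathrm{Var}f(t)\le Ef(t)/b$. So Lemma 2 applies to $f$ on this window. Also $EK(t^\circ)=s$ and $\mathrm{Var}K(t^\circ)\le2M$. Integrating $f$ gives

$$\frac{K(t)-s}M=e^{-\alpha u}-e^{\gamma u}+o_P(1).$$

The map $u\mapsto\zeta=e^{-\alpha u}-e^{\gamma u}$ is a decreasing bijection of $\mathbb R$. Define

$$\psi(\zeta)=2\tau\,\frac{\alpha^2e^{-\alpha u}-\gamma^2e^{\gamma u}}{\alpha e^{-\alpha u}+\gamma e^{\gamma u}}.$$

This is a weighted average of $2\tau\alpha$ and $-2\tau\gamma$, and the weight on the former increases with $\zeta$. So $\psi$ is continuous and strictly increasing. At zero,

$$\psi(0)=2\tau(\alpha-\gamma)=2\tau/\sqrt\rho=\lambda^2 .$$

Identity (1) follows from $dt_k/dk=-1/f(t_k)$. Uniformly for real $k$ with $|k-s|\le CM$, it gives

$$2H'(k)=\ell^2\{\psi((k-s)/M)+o_P(1)\}.$$

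In the same range, $D(k)=O_P(LM)$.

*Step 2: the selected threshold.* By (11), $\hat\zeta=(\hat k-s)/M$ is $O_P(1)$. The sizes $\hat k\pm1$ are regular, since $B(k)\le B(0)=O_P(sL)$ and $D(\hat k\pm1)=O_P(LM)$. Applying (8) to them gives

$$a_{(\hat k+1)}^2/\ell^2-o_P(1)\le\psi(\hat\zeta)\le a_{(\hat k)}^2/\ell^2+o_P(1).\tag{12}$$

Hence for every small $\delta>0$ there is $\eta>0$ such that, whp on $\{|\hat\zeta|\le\eta\}$,

$$N_0(\lambda+\delta)+N_1(\lambda-\delta)\le d\le N_0(\lambda-\delta)+N_1(\lambda+\delta).\tag{13}$$

For fixed $x>0$, the counts are binomial, with

$$EN_0(x)=p^{1-\beta x^2+o(1)},\qquad EN_1(x)=p^{1-\beta\{1+(\sqrt\rho-x)_+^2\}+o(1)}.\tag{14}$$

*Step 3: the case $g(\lambda)\ge m$.* This condition means $\sqrt m\le\lambda\le x_+$, where $x_+=\sqrt\rho-\sqrt{m-1}$. Fix any $\eta>0$.

If $\hat\zeta\ge\eta$, at least $\eta M$ nulls are selected. By (14), $a_{(\hat k)}\le(\sqrt m+o_P(1))\ell$. Then (12) gives $\psi(\eta)\le m+o_P(1)$, although $\psi(\eta)>\lambda^2\ge m$.

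If $\hat\zeta\le-\eta$, at least $\eta M$ signals are missed. By (14), $a_{(\hat k+1)}\ge(x_+-o_P(1))\ell$. Then (12) gives $x_+^2\le\psi(-\eta)+o_P(1)$, although $\psi(-\eta)<\lambda^2\le x_+^2$.

Both events therefore have vanishing probability, and (13) holds whp for every small $\delta$. By (14), $d=0$ whp if $\beta g(\lambda)>1$. If $\beta g(\lambda)<1$, then $d=p^{1-\beta g(\lambda)+o_P(1)}$.

*Step 4: the case $g(\lambda)<m$.* For small $\delta$, the lower bound in (13) exceeds the upper bound of Theorem 2 by a power of $p$. So for the corresponding $\eta$, whp $|\hat\zeta|>\eta$. Hence $d\ge|\hat k-s|\ge\eta M$. With Theorem 2, this gives $d=p^{1-\beta m+o_P(1)}$. ∎

*Proof of Corollary 3.1.* Let $v=2$ and $\rho>2$. The two branches of $g$ meet at its maximizer $(\rho+1)/(2\sqrt\rho)$. The value $\lambda$ exceeds this point exactly when $\rho^2-2\rho-7<0$, that is, when $\rho<\rho_1$.

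The inequality $1+(\sqrt\rho-\lambda)^2\ge m$ is equivalent to

$$\rho-\sqrt{\rho+2}\ge\frac{\rho-2}{2\sqrt2}.$$

This always holds, because both sides vanish at $\rho=2$ and the left side has derivative at least $3/4$. The inequality $\lambda^2\ge m$ is equivalent to $\rho\le6$. This gives the formula for $\mathcal E$. Since $m<\mathcal E^*$, we have $\mathcal E=\mathcal E^*$ only at $\rho_1$.

The local maximum of $\mathcal E$ has reciprocal $4\sqrt2-5$, and the local minimum has reciprocal $3/4$. Solving $\beta\mathcal E=1$ on the second and third pieces gives the endpoints in (b). Parts (a) and (b) now follow from Theorem 3. ∎

### A.6 Proofs for Section 4

*Proof of Theorem 4.* Assumption A holds with $v=1$, and then $m=\mathcal E^*$. For $\rho>1$, the inequality $\beta\mathcal E^*>1$ is equivalent to $\sqrt{\beta\rho}>1+\sqrt{1-\beta}$. Apply Theorems 1 and 2. ∎

*Optimality of the exponent.* This is the usual Bayes argument. Suppose $\rho>1$ and $\beta\mathcal E^*<1$. Let the $\theta_i$ independently equal $\sqrt\rho\,\ell$ with probability $s/(2p)$, and zero otherwise. Then $\theta\in\Theta(s,\rho)$ whp.

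Let $\pi_i$ be the posterior probability that $i\in S$. Given $y$, the number of errors of any selector is a sum of independent Bernoulli variables. Its conditional mean is at least $U=\sum_i\min(\pi_i,1-\pi_i)$.

The variable $U$ is a sum of independent terms in $[0,1]$. Its mean is the Bayes risk, which is $p^{1-\beta\mathcal E^*+o(1)}$. Two applications of Chebyshev's inequality show that whp the selector makes at least $EU/4$ errors.

*Proof of Proposition 1.* Let $\tilde k$ be the selected size. Suppose there are $k\le s$ strong signals. Exact recovery requires $\mathrm{pen}_p(k+1)-\mathrm{pen}_p(k)$ to be at least the largest null value of $z_i^2$. Hence, uniformly in $0\le k\le s$,

$$\mathrm{pen}_p(k+1)-\mathrm{pen}_p(k)\ge(2-o(1))\log p.\tag{15}$$

With $s$ strong signals, exact recovery also implies that whp $\mathrm{pen}_p(s+j)-\mathrm{pen}_p(s)>G_0(j)$ for all $j\ge1$. This event involves only the nulls. By (4), it forces $\tilde k\le s$ for every $\theta$ with the same support.

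Now give these $s$ coordinates the value $\sqrt{2(1-\eta)\log p}$, where $0<\eta<1-\beta$. If $1\le\tilde k\le s$, comparison with $\tilde k-1$ and (15) give $a_{(\tilde k)}^2\ge(2-\eta)\log p$. Only $o_P(s)$ coordinates are this large, so $\tilde k=o_P(s)$. The loss is therefore at least $(1-\eta-o_P(1))\,2s\log p$. Since $\log p\sim L/\beta$, a small $\eta$ gives the result. ∎
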